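# Learning to Bid with History-Dependent Values and Aggregated Feedback: Minimax Rates for Second- and First-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bidder whose value for an item may depend on the whole history of the episode, and who observes a single aggregated outcome per episode. Heymann and Sakhi treated second-price auctions with values that depend on the time since the last win. They left full-history values and other auction formats open. We determine the minimax regret of the full-history problem up to logarithmic factors, for second-price auctions and for first-price auctions with disclosed, log-concave competition. Suppose the value function lies in an arbitrary class of size $N^d$, where $N$ is the number of episodes. For monotone values with diminishing returns, the rate is $\widetilde\Theta(N^{1/3}d^{2/3})$, the same as for static values. If returns diminish only from the $\ell$-th win on, it is $\widetilde\Theta(N^{\theta}d^{1-\theta})$ with $\theta=(2^\ell-1)/(2^{\ell+1}-1)$, that is, $\theta=\frac13,\frac37,\frac7{15},\dots$ With no assumption on how values depend on the history, it is $\widetilde\Theta(\sqrt{Nd})$. The upper bounds reduce bidding to regression on aggregated outcomes. They need no small state space, eluder dimension or coverage condition.

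## 1 Introduction

### 1.1 History-dependent values

The worth of showing an ad to a user depends on the ads that this user has already seen. A first impression may do little until it is repeated, which is called *wear-in*. Later impressions tire the user, which is called *fatigue* [5]. Both effects vary with the timing, the placements and the user. A bidder must therefore price the effect of each win on all later opportunities, usually from one outcome per user that is not attributed to any impression.

Heymann and Sakhi [1] gave regret bounds for this problem when the history enters only through the time since the last win. Every win then resets the state, and the optimal bid solves a scalar differential equation. They name values that depend on the full history, item-specific values and other auction formats as future work, and they point to function approximation as the route to applications.

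Once the reset is gone, the bidder faces a reinforcement learning problem on an infinite tree of histories. Value can be hidden behind a long pattern of wins and losses, and a bidder who believes an auction is worthless never sees what follows a win. On such a tree the regret can be almost linear, even for a small hypothesis class (Proposition 5.6). We show that a price distribution with bounded density changes this, and we find the resulting rates.

### 1.2 Contributions

Our main result is the following table. It gives the minimax regret in the worst case over classes of at most $N^d$ value functions, with unknown, nonparametric competition (Theorems 5.2 and 5.5).

| Dependence on the history | Minimax regret, up to logarithms |
|---|---|
| None (static contextual values) | $N^{1/3}d^{2/3}$ |
| Monotone, with fatigue | $N^{1/3}d^{2/3}$ |
| Monotone, with wear-in $\ell$ | $N^{\theta_\ell}d^{1-\theta_\ell}$, where $\theta_\ell=\frac{2^\ell-1}{2^{\ell+1}-1}$ |
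| Arbitrary | $\sqrt{Nd}$ |

Fatigue, however complicated, does not change the static rate. Each further step of wear-in makes learning strictly harder, but the exponent never exceeds $1/2$. The table holds for both auction formats.

The algorithm regresses the aggregated outcome on the history, plans with the estimate, and keeps its bids above a floor. Any online regression method can be used. For finite $\ell$ no randomization is needed. The analysis rests on an *on-policy stability theorem* (Theorem 4.1), which bounds the planning error by the estimation errors on the bidder's own trajectories.

We also obtain polylogarithmic regret in second-price auctions when values are monotone and bounded away from zero (Theorem 5.3). When values are linear in features of the history, we obtain regret $\widetilde O(N^{1/3})$ with polynomial constants and no shape assumption (Theorem 5.4).

## 2 Related Work

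The closest work is [1], which builds on the planning results of [2] and the impression-valuation formula of [3]. For values that depend on recency alone, it obtains regret $\widetilde O(\log N)$ for piecewise linear primitives and $\widetilde O(N^{1/3})$ for smooth ones, with instance-dependent constants. We keep its episodes, its feedback and its conditions on the competition. We also use its observation that a wrong bid costs a Bregman divergence.

Other regret bounds with long-term effects also use a small state. Badanidiyuru et al. [10] track the last impression, and Cheng, Zhao and Xu [11] track the last two. Fikioris et al. [12] reward the spacing of wins under a budget. All three obtain square-root regret, in models that differ from ours in horizon and feedback. Fatigue that accumulates over all past wins is studied experimentally in [4].

For static values, second-price bidding is analyzed in [6, 7], and [7] singles out small values as the difficult regime. Wen et al. [9] obtain the rate $\sqrt{dN}$ for $d$-dimensional linear values when prices may have atoms. Our second-price estimator uses one-sided feedback in the manner of [8, 9]. Our first-price estimator has the cube-root behavior of [21].

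General guarantees in reinforcement learning usually assume a bounded eluder-type dimension [13] or coverability [14]. The reduction of decisions to online regression follows [15], and least squares on trajectory totals follows [16]. Expected payments act like a convex regularizer, so fast rates for KL-regularized problems are related. Zhao et al. [17] combine optimism with a squared-error decomposition, as our Theorem 5.4 does. Greedy policies are analyzed in [18, 19], where all candidate policies have bounded likelihood ratios. That property fails in an auction, because a zero bid never wins, and this failure produces the exponents above. Finally, Grill et al. [20] plan with a simulator by linearizing a smooth Bellman operator. We use that linearization, but must control its remainder without a simulator.

## 3 Setting

### 3.1 History-dependent values

As in [1], auctions arrive at rate $\mu$ and an episode ends at rate $\gamma$. We take $\gamma\le\mu$ and set
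$$\rho=\frac{\mu}{\mu+\gamma},\qquad H=\frac1{1-\rho}\ge2 .$$
The number $\tau$ of auctions in an episode satisfies $\mathbb P(\tau\ge i)=\rho^i$. Auction $i$ carries an observed *mark* $x_i$, which contains its time and any features of the item or the user. The marks have an arbitrary known joint law, and they are independent of $\tau$.

The bidder submits $b_i\in[0,1]$ and wins ($w_i=1$) if $b_i$ is at least the price-to-beat. Prices are i.i.d., independent of the marks and of $\tau$, with unknown distribution function $q$.

A *history* is $h_i=(x_1,w_1,\dots,x_i,w_i)$, and an *auction* is $s_i=(h_{i-1},x_i)$. For an auction $s=(h,x)$, we write $s^1$ and $s^0$ for the histories after a win and after a loss. Winning $s$ is worth $k(s)\in[0,1]$, where $k$ is an unknown measurable function. The total value of a history is
$$F(h_i)=\sum_{j\le i}w_jk(s_j).$$
At the end of the episode the bidder observes $Y=F(h_\tau)+\text{noise}$. Given everything else so far, the noise is centered and sub-Gaussian with variance proxy at most $1+\tau$.

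**Competition.** As in [1], $q$ is $L$-Lipschitz on $[0,1]$ with
$$q(0)=0,\qquad q(b)\ge\alpha b,\qquad q(1)\le1-\eta, \tag{1}$$
for known $L\ge1$ and $\alpha,\eta>0$. We treat two formats, with expected payment $p(b)$.

- *Second price:* $p(b)=\int_0^bu\,dq(u)$, and the price-to-beat is seen only after a win.
- *First price:* $p(b)=bq(b)$, the price-to-beat is disclosed after every auction, and $q$ is log-concave on $(0,1]$.

**Shape of the values.** We call $k$ *monotone* if turning one loss into a win, with all marks and other outcomes fixed, never decreases $F$.

We say that $k$ has *wear-in* $\ell\in\{1,2,\dots\}$ if it is monotone and the following holds. At any auction preceded by at least $\ell-1$ wins, turning a loss into a win does not increase $k$ at any later auction. The case $\ell=1$ is *fatigue*. By convention, **every** $k$ has wear-in $\ell=\infty$, and $\theta_\infty=1/2$.

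The model of [1] has fatigue. An extra win shortens later gaps, and it splits one gap in two, which cannot decrease $F$ because a nonnegative concave function is subadditive. Monotone submodular functions of the set of won auctions also have fatigue. An S-shaped response to the number of impressions, steepest at the $\ell$-th, has wear-in $\ell$.

Let $V_\pi$ be the expected value minus payments of a policy $\pi$ in one episode. For $N\ge3$ episodes,
$$\operatorname{Regret}(N)=\mathbb E\sum_{n=1}^N\Big(\sup_\pi V_\pi-V_{\pi_n}\Big).$$

### 3.2 Preliminaries and theoretical solution

We write $[z]$ for the projection of $z$ on $[0,1]$, and set $\kappa=\alpha/(4LH^2)$. The symbol $\lesssim$ hides a factor that depends only on $H,L,\alpha,\eta$ and the fixed parameters of the statement at hand. Under a given policy, we write
$$\langle a\rangle=\mathbb E\sum_{i=1}^\tau a(s_i).$$

For a single auction with value $z\in\mathbb R$, define
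$$U(z,b)=zq(b)-p(b),\qquad f(z)=\max_{b\in[0,1]}U(z,b),\qquad r(z,b)=f(z)-U(z,b).$$
Let $\beta(z)$ be the optimal bid. In the second-price format, $\beta(z)=[z]$.

**Lemma 3.1 (One auction).** *In both formats:*

*(a) $f$ is convex and vanishes on $(-\infty,0]$, and $f'=q\circ\beta$ is $L$-Lipschitz. Also $q(b)^2/(2L)\le p(b)\le bq(b)$.*

*(b) $(f'(z)-q(b))^2\le2L\,r(z,b)$, and $r(z',b)\le2r(z,b)+L(z'-z)^2$.*

*(c) For $z\in[0,H]$, we have $f(z)\ge\alpha z^2/(4H)$ and $\beta(z)\ge\kappa Hz$. For such $z$ and all $b,\varphi\in[0,1]$,*
$$r(z,b\vee\varphi)-r(z,b)\lesssim\varphi^2\,\mathbb 1\{\varphi>\beta(z)\}.$$

**Proof:** See Appendix A.1.

The Bellman equation is
$$V(h)=\rho\,\mathbb E\big[V(s^0)+f(Z(s))\mid h\big],\qquad Z(s)=k(s)+V(s^1)-V(s^0), \tag{2}$$
where $s=(h,x)$ and the expectation is over the next mark.

**Lemma 3.2 (Optimal bids).** *Equation (2) has a unique bounded solution, and $0\le V\le H-1$. Bidding $\beta(Z(s))$ is optimal. Every policy $\pi$, with bids $b$, satisfies*
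$$V(\emptyset)-V_\pi=\langle r(Z,b)\rangle .$$
*If $k$ is monotone, then $Z\ge k/H$. If $k$ has wear-in $\ell<\infty$, then $Z\le k$ at every auction preceded by at least $\ell-1$ wins.*

**Proof:** See Appendix A.2.

## 4 Learning tools

### 4.1 Further notations

An *estimate* consists of three objects:

- a value function $\hat k$ with range in $[0,1]$;
- a nondecreasing, $1$-Lipschitz function $\hat f$ that vanishes on $(-\infty,0]$;
- a static bidding rule $\hat\beta:\mathbb R\to[0,1]$.

As in [1], we assume access to a solver. It returns the solution $(\hat V,\hat Z)$ of (2) with $(\hat k,\hat f)$ in place of $(k,f)$. This solution exists, and $0\le\hat V\le H-1$ (Appendix A.2).

The *plug-in policy with floor* $\varphi(s)\in[0,\kappa]$ bids
$$b(s)=b^\circ(s)\vee\varphi(s),\qquad b^\circ(s)=\hat\beta(\hat Z(s)).$$
At an auction we abbreviate $q=q(b)$ and $q^\circ=q(b^\circ)$. The estimation errors are
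$$e=k-\hat k,\qquad \xi=U(\hat Z,b^\circ)-\hat f(\hat Z),\qquad \hat r=r(\hat Z,b^\circ),\qquad \zeta=(\xi^2+\hat r)^{1/2}.$$
Thus $e$ concerns the values and $\zeta$ concerns the competition. The error $\zeta$ depends on $s$ only through $\hat Z\in[-H,H]$, and we write $\bar\zeta$ for its supremum over this interval. We want to control the planning error and the true cost of the plug-in bid,
$$\Delta=V-\hat V,\qquad D=r(Z,b^\circ).$$

A *weight* is a bounded function $G\ge0$ of the history that never decreases during an episode. At $s=(h,x)$, the symbol $G$ means $G(h)$. For functions $u$ of histories and $a$ of auctions, set
$$\|u\|_{p,G}^p=\mathbb E\sum_{i=0}^\tau G(h_i)|u(h_i)|^p,\qquad \|a\|_{p,G}^p=\langle G|a|^p\rangle .$$

### 4.2 On-policy stability theorem

**Theorem 4.1 (On-policy stability).** *Fix a plug-in policy with a floor, a weight $G$ and $C_0\ge1$. Suppose that every auction $s=(h,x)$ is*

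- *covered, meaning that $G(h)\le C_0\,q\,G(s^1)$, or*
- *self-bounded, meaning that $D\le C_0(q^2+e^2)$.*

*Then*
$$\|\Delta\|_{2,G}^2+\langle GD^{3/2}\rangle+\langle GD\,\mathbb 1\{\text{covered}\}\rangle\le C\,\langle G(e^2+\zeta^2)\rangle,$$
*where $C=\exp(O(H\log^2\Xi))$ and $\Xi=2HLC_0/(\alpha\eta)$.*

**Proof:** See Appendix B.

Both $V$ and $\hat V$ depend on the whole tree of histories, yet every expectation here is under the policy actually played. The theorem is a quantitative, full-history form of the observation in [1] that self-confirming policies are optimal.

### 4.3 Plug-in estimator for $k$

An *online regression method* outputs a function $\hat F_n$ of histories before episode $n$. It has error $\operatorname{Est}(N)$ if, whatever policies are played,
$$\mathbb E\sum_{n\le N}(\hat F_n-F)^2(h^n)\le\operatorname{Est}(N),$$
where $h^n$ is the final history of episode $n$. We attribute value to an auction by taking a difference:
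$$\hat k_n(s)=\big[\hat F_n(s^1)-\hat F_n(s^0)\big]. \tag{3}$$

**Proposition 4.2 (Aggregated feedback suffices).** *Under (3),*
$$\mathbb E\sum_{n\le N}\langle qe_n^2\rangle\le\frac{2H}{\eta}\operatorname{Est}(N).$$
*If $k$ belongs to a known class of $K\ge2$ functions, exponential weights give $\operatorname{Est}(N)\lesssim\log K\log^2N$.*

**Proof:** See Appendix C.1.

### 4.4 Plug-in estimator for $q$

Both estimators use only the last auction of each past nonempty episode.

**Second price.** For $u\in[0,1]$, let $\underline u$ be the largest multiple of $1/N$ not exceeding $u$. Whenever the bid was at least $\underline u$, we know whether the price was at most $\underline u$. Let $m(u)$ be the number of such observations, and $\tilde q(u)$ the fraction with price at most $\underline u$. Set $\hat\beta(z)=[z]$ and
$$\hat q(u)=1\wedge\Big(\tilde q(u)+\sqrt{2\log N/m(u)}+L/N\Big),\qquad \hat f(z)=\int_0^{z_+}\hat q(u\wedge1)\,du,$$
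with $\hat q(u)=1$ if $m(u)=0$.

**First price.** Let $q_m$ be the empirical distribution function of the $m$ prices collected. Let $\hat\beta(z)$ be the smallest maximizer of $(z-b)q_m(b)$ over $b\in[0,1]$, and set
$$\hat f(z)=\max_{b\in[0,1]}\,(z-b)_+\Big(1\wedge\big(q_m(b)+\sqrt{2\log N/m}\big)\Big).$$
If $m=0$, take $\hat\beta=0$ and $\hat f(z)=z_+$.

**Proposition 4.3 (Competition error).** *Suppose that plug-in policies with any floors are played. With probability $1-O(1/N)$, we have $\hat f_n\ge f$ for all $n\le N$. In both formats, $\mathbb E\sum_n\langle\xi_n^2\rangle\lesssim\log^2N$. In the second-price format $\hat r_n=0$. In the first-price format, $\mathbb E\sum_n\bar\zeta_n^2\lesssim N^{1/3}\log^{2/3}N$.*

**Proof:** See Appendix C.2.

## 5 Learning algorithms

Before each episode, our algorithms update the estimate, call the solver and play the plug-in policy. They differ only in the floor and in the choice of $\hat k$.

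### 5.1 Rising floors for general classes

A small bid $b$ wins with probability of order $b$ and costs of order $b^2$. A budget of $\varepsilon$ per episode therefore buys a first win with probability about $\varepsilon^{1/2}$. On that rare event the bidder can afford to spend $\varepsilon^{1/2}$, which buys a second win with probability about $\varepsilon^{1/4}$, and so on. The floor should thus rise after each unlikely win.

**Floor for $\ell<\infty$.** Let $b_{(1)},b_{(2)},\dots$ be the bids that obtained the successive wins in $h$. Define
$$A(h)=\prod_{j\le\ell-1}\frac1{b_{(j)}},\qquad g(h)=\max_{j\ge\ell}\frac1{b_{(j)}},\qquad \sigma(h)=\sqrt{\varepsilon A(h)g(h)}.$$
Here $j$ ranges over the wins that have occurred, and an empty product or maximum equals $1$. At $s=(h,x)$ the floor is
$$\varphi(s)=\sigma(h)\vee\tfrac12\kappa\hat k(s).$$
We require $\varepsilon\le\varepsilon_\ell:=\kappa^{2^{\ell+1}}$, which ensures $\varphi\le\kappa$ (Appendix D.1).

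**Floor for $\ell=\infty$.** At the start of the episode, draw $\nu$ with $\mathbb P(\nu=i)=\varepsilon(1-\varepsilon)^i$ for $i\ge0$. At auction $i$, use the floor $\kappa\,\mathbb 1\{i>\nu\}$. Set $\varepsilon_\infty=1/2$.

**Proposition 5.1 (One episode).** *Let $k$ have wear-in $\ell\le\infty$, let $0<\varepsilon\le\varepsilon_\ell$, and set $\Gamma=\varepsilon^{-(1-2^{-\ell})}$. For every estimate, the policy above satisfies*
$$V(\emptyset)-V_\pi\lesssim\varepsilon+\Gamma\langle qe^2\rangle+\min\{\Gamma\langle\zeta^2\rangle,\ \bar\zeta^2\}.$$

**Proof:** See Appendices D.1 and D.2.

**Theorem 5.2 (Main upper bound).** *Let $k$ have wear-in $\ell\le\infty$, in either format. Use any online regression method, and set*
$$\mathsf E=\operatorname{Est}(N)+\log^2N,\qquad \varepsilon=\varepsilon_\ell\wedge(\mathsf E/N)^{1-\theta_\ell}.$$
*Then*
$$\operatorname{Regret}(N)\lesssim N^{\theta_\ell}\,\mathsf E^{1-\theta_\ell}.$$
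*In particular, for any known class of $K$ value functions that contains $k$, the regret is $\widetilde O\big(N^{\theta_\ell}(\log K)^{1-\theta_\ell}\big)$.*

**Proof:** See Appendix D.3.

Only the true $k$ must have wear-in $\ell$. The regression method may output any function. If values stay away from zero, the floor costs nothing.

**Theorem 5.3 (Values bounded below).** *In the second-price format, let $k$ be monotone with $k\ge k_0>0$. The constant floor $\kappa k_0$ gives $\operatorname{Regret}(N)\lesssim\operatorname{Est}(N)+\log^2N$.*

**Proof:** See Appendix D.3.

### 5.2 UCB-style algorithm for linear classes

Suppose that $k(s)=\vartheta^\top\psi(s)$, where $\psi(s)\in\mathbb R^d$ is a known feature vector of the whole history, and $\|\vartheta\|,\|\psi(s)\|\le1$. Let $\Psi(h_i)=\sum_{j\le i}w_j\psi(s_j)$ and $\bar\tau=\lceil4H\log N\rceil$.

Let $\hat\vartheta_n$ be the ridge estimate from regressing $Y$ on $\Psi(h_\tau)$, with penalty $\bar\tau^2$, over past episodes with $\tau\le\bar\tau$. Let $\Sigma_n$ be the regularized Gram matrix. Use no floor, and set
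$$\hat k_n(s)=\big[\hat\vartheta_n^\top\psi(s)+B\|\psi(s)\|_{\Sigma_n^{-1}}\big],\qquad B=\bar\tau\big(1+\sqrt{3d\log N}\big).$$

**Theorem 5.4 (Linear classes).** *In both formats, with no shape assumption on $k$,*
$$\operatorname{Regret}(N)\le\operatorname{poly}(H,L,1/\eta)\;d^{4/3}N^{1/3}\log^{8/3}N .$$
*The exponent of $N$ cannot be improved, even for $d=1$.*

**Proof:** See Appendices D.4 and E.2.

The lower bound uses values that tend to zero with $N$, so it is consistent with the instance-dependent logarithmic bound of [1].

### 5.3 Lower bounds

**Theorem 5.5 (Matching lower bound).** *Fix $\ell\le\infty$, a format and any $q$ admissible for it. There are $c,n_0>0$ with the following property. For all integers $d\ge1$ and $N\ge n_0d$, there are a law of marks and a class of at most $N^d$ value functions with wear-in $\ell$, on which every algorithm has worst-case regret at least*
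$$c\,N^{\theta_\ell}d^{1-\theta_\ell}.$$
*This holds even if $q$ is known and the feedback is noiseless. For $\ell=1$ the class consists of static values.*

**Proof:** See Appendix E.1.

Theorems 5.2 and 5.5 together give the table of Section 1.2. The next result concerns the constants.

**Proposition 5.6.** *Let $m\ge4$ and $N=2^{m-4}$. In both formats there are a class of $2^m$ value functions and an admissible $q$, with*
$$\alpha=\tfrac12,\qquad \eta=\tfrac1{2m+2},\qquad L=4(m+1)\rho^{-m-1},$$
*on which every algorithm has worst-case regret at least $\rho^{m+1}N/8$.*

**Proof:** See Appendix E.3.

For $m=\lceil H\rceil$, both $L$ and $1/\eta$ are $O(H)$, and the regret is linear at $N=2^{m-4}$. So for $\ell=\infty$ the constant of Theorem 5.2, which is $\exp(O(H\log^2H))$ for these parameters, must be $\exp(\Omega(H))$.

For fixed $H$ and $m\to\infty$, the lower bound has order $N^{1-\log_2(1/\rho)}$. This is almost linear when $H$ is large. The square-root rate therefore relies on the regularity of $q$, and does not follow from the geometric episode length alone.

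## 6 Limitations and Future Work

Our guarantees are statistical and hold in expectation. They assume a solver and a known law of marks, and we do not address the cost of planning on the history tree. The constants in Theorem 5.2 are exponential in $H$ and grow rapidly with finite $\ell$. We proved that the dependence on $H$ is necessary only for $\ell=\infty$. We do not know the best power of $d$ in Theorem 5.4. Three extensions remain open: values that depend on past prices paid, competitors who react to the bidder, and first-price auctions without price disclosure.

## Appendix Outline

- A. Proofs on the theoretical solution
- B. Proof of the stability theorem
- C. Proofs for the estimators
- D. Analysis of the algorithms
- E. Analysis of the lower bounds

## A Proofs on the theoretical solution

### A.1 Proof of Lemma 3.1

**(a)** The function $f$ is a maximum of affine functions, and $q(\beta(z))$ is a subgradient at $z$. Hence $f$ is convex and $q\circ\beta$ is nondecreasing. For $z\le0$ the optimal bid is $0$.

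It now suffices to show that $\beta(z+t)\le\beta(z)+t$ for $t>0$. Indeed, $q\circ\beta$ is then $L$-Lipschitz, and therefore equals $f'$. The inequality is clear in the second-price format, where $U(z,b)=\int_0^b(z-u)\,dq(u)$.

In the first-price format, $\beta(z)\le z_+$, which settles the case $z\le0$. For $z>0$, the function $(z-b)q(b)$ is strictly log-concave where it is positive, so its maximizer is unique. Let $z'=z+t$, $b=\beta(z)$ and $b'=\beta(z')$, and suppose that $b'>b+t$. Compare $b$ with $b'-t$ at value $z$, and $b'$ with $b+t$ at value $z'$:
$$(z-b)q(b)>(z'-b')q(b'-t),\qquad (z'-b')q(b')>(z-b)q(b+t).$$
Multiplying gives $q(b)q(b')>q(b+t)q(b'-t)$, which contradicts log-concavity.

The payment bounds follow from $q(u)/L\le u\le b$ for $u\in[0,b]$.

**(b)** The function $r(\cdot,b)$ is nonnegative, and its derivative $r'=f'-q(b)$ is $L$-Lipschitz. Hence, for every real $t$,
$$0\le r(z+t,b)\le r(z,b)+r'(z)t+Lt^2/2 .$$
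Taking $t=-r'(z)/L$ gives the first claim. The right side is then at most $\big(\sqrt{r(z,b)}+\sqrt{L/2}\,|t|\big)^2$, which gives the second.

**(c)** The bid $z/(2H)$ shows that $f(z)\ge\alpha z^2/(4H)$. Also $f(z)\le zL\beta(z)$, so $\beta(z)\ge\kappa Hz$.

In both formats $U(z,\cdot)$ is nondecreasing on $[0,\beta(z)]$. Thus the floor can increase $r$ only if $\varphi>b\vee\beta(z)$. In that case $z\le\varphi/(\kappa H)$, and $r(z,\varphi)\le zL\varphi+L\varphi^2\lesssim\varphi^2$. ∎

### A.2 Proof of Lemma 3.2

Let $\tilde f$ be nondecreasing, $1$-Lipschitz and zero on $(-\infty,0]$, and let $\tilde k\in[0,1]$. The map
$$(v_0,v_1)\mapsto v_0+\tilde f(\tilde k+v_1-v_0)$$
is nondecreasing in each argument and commutes with adding a constant. Its value lies between $v_0$ and $1+\max(v_0,v_1)$. So the Bellman operator is a monotone $\rho$-contraction that preserves the range $[0,H-1]$. This applies to both $V$ and $\hat V$, and gives $|Z|,|\hat Z|\le H$.

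Given auction $i$ and its bid, the expected payoff of that auction plus $V(h_i)$ is $V(s_i^0)+f(Z(s_i))-r(Z(s_i),b_i)$. By (2),
$$\mathbb E\big[\mathbb 1\{\tau\ge i\}\big(V(s_i^0)+f(Z(s_i))\big)\big]=\mathbb E\big[\mathbb 1\{\tau\ge i-1\}V(h_{i-1})\big].$$
The sum over $i$ telescopes to $V_\pi=V(\emptyset)-\langle r(Z,b)\rangle$. The same argument applies from any history, so $V$ is the optimal continuation payoff and $\beta(Z)$ is an optimal bid.

Let $k$ be monotone. After $s^1$, bid as the optimal policy would after $s^0$. The same later auctions are won at the same prices. The extra win never decreases the final $F$. With probability $1/H$ the episode ends at once, and then it increases $F$ by $k(s)$. Hence $k(s)+V(s^1)\ge V(s^0)+k(s)/H$.

Finally, let $k$ have wear-in $\ell$, and let $s$ follow at least $\ell-1$ wins. After $s^0$, bid as the optimal policy would after $s^1$. No later win is worth less, so $V(s^0)\ge V(s^1)$. ∎

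## B Proof of the stability theorem

In this appendix, the factors hidden by $\lesssim$ are polynomial in $\Xi$. We repeatedly use that $|e|$, $\zeta$, $|\Delta|$ and $D$ are all $O(H)$.

### B.1 Linearization

Let $\delta=Z-\hat Z=e+\Delta(s^1)-\Delta(s^0)$. Define
$$(Ma)(h)=\rho\,\mathbb E[a(h,x)\mid h],\qquad (Tu)(s)=(1-q^\circ)u(s^0)+q^\circ u(s^1),\qquad \mathcal R=\sum_{j\ge0}(MT)^jM.$$
Since $f(Z)=U(\hat Z,b^\circ)+q^\circ\delta+D$, we have
$$f(Z)-\hat f(\hat Z)=q^\circ\delta+\xi+D. \tag{4}$$
Subtracting the two Bellman equations gives $\Delta=M(T\Delta+q^\circ e+\xi+D)$. Therefore
$$\Delta=\Lambda+R,\qquad \Lambda=\mathcal R(q^\circ e+\xi),\qquad R=\mathcal RD\ge0. \tag{5}$$
By Lemma 3.1(b),
$$D\le2\hat r+L\delta^2\lesssim e^2+\zeta^2+\Delta(s^0)^2+\Delta(s^1)^2. \tag{6}$$

**Lemma B.1.** *For every weight $G$ and every $p\in[3/2,2]$, we have $\|\mathcal Ra\|_{p,G}\le8H\|a\|_{p,G}$. Moreover, for $u\ge0$,*
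$$\big\langle G(h)u(s^0)+qG(s^1)u(s^1)\big\rangle\le\eta^{-1}\|u\|_{1,G}. \tag{7}$$

*Proof.* Conditioning on each auction gives
$$\big\langle(1-q)G(s^0)u(s^0)+qG(s^1)u(s^1)\big\rangle=\mathbb E\sum_{i=1}^\tau G(h_i)u(h_i)\le\|u\|_{1,G}.$$
This implies (7), because $1-q\ge\eta$ and $G$ is nondecreasing.

Next, $q^\circ\le q$. Also $1-q^\circ\le(1-q)/(1-L\kappa)$, because either $b=b^\circ$ or $b\le\kappa$. Jensen's inequality and the display above then give
$$\|Tu\|_{p,G}^p\le(1-L\kappa)^{-1}\|u\|_{p,G}^p .$$
Each history is followed by another auction with probability $\rho$, so Jensen's inequality also gives $\|Ma\|_{p,G}^p\le\rho^{p-1}\|a\|_{p,G}^p$.

Now $\rho^{p-1}\le1-1/(2H)$ and $L\kappa\le1/(4H)$. Hence $\|MT\|^p\le1-1/(4H)$, and $\|MT\|\le1-1/(8H)$. Summing the geometric series proves the first claim. ∎

### B.2 Proof of Theorem 4.1

We omit $G$ from the norms and write $\mathcal E=\langle G(e^2+\zeta^2)\rangle$.

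**Step 1: the remainder is of higher order.** Let $t=|\Delta(s^1)|$ at covered auctions, and $t=q\wedge|\Delta(s^1)|$ at the others. By (6) and self-boundedness,
$$D\lesssim e^2+\zeta^2+\Delta(s^0)^2+t^2.$$
At both kinds of auction, for $p\in\{2,3\}$,
$$G(h)\,t^{p+1}\lesssim q\,G(s^1)\,|\Delta(s^1)|^p .$$
Raise the bound on $D$ to the powers $2$ and $3/2$, and apply (7). This gives
$$\langle GD^2\rangle\lesssim\mathcal E+\|\Delta\|_3^3,\qquad \langle GD^{3/2}\rangle\lesssim\mathcal E+\|\Delta\|_2^2 .$$
Directly from (6) and (7), we also get $\langle GD\,\mathbb 1\{\text{covered}\}\rangle\lesssim\mathcal E+\|\Delta\|_2^2$.

It remains to bound $\|\Delta\|_2^2$. By (5), Lemma B.1 and the bound on $\langle GD^2\rangle$,
$$\|\Delta\|_2^2\le C_1\big(\mathcal E+\|\Delta\|_3^3\big), \tag{8}$$
where $C_1\ge1$ is polynomial in $\Xi$.

**Step 2: a large planning error has a nearby cause.** We have $\Delta=MX$ with $X=\Delta(s^0)+f(Z)-\hat f(\hat Z)$. By (4) and the convexity of $f$,
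$$\Delta(s^0)+q^\circ\delta+\xi\ \le\ X\ \le\ \Delta(s^0)+f'(Z)\delta+\xi+\hat r .$$
Let $y=f'(Z)$ if $X\ge0$, and $y=q^\circ$ otherwise. Then $y\in[0,1]$ and
$$|X|\le(1-y)|\Delta(s^0)|+y|\Delta(s^1)|+|e|+|\xi|+\hat r .$$

Lemma 3.1(b) gives $y\le q+\sqrt{2LD}$. At a self-bounded auction this is at most $C'(q+|e|)$, with $C'=1+\sqrt{2LC_0}$. Put $y'=y$ at covered auctions and $y'=y\wedge C'q$ at the others, so that $0\le y-y'\le C'|e|$. With
$$T'u=(1-y)u(s^0)+y'u(s^1),$$
we obtain $|\Delta|\le MT'|\Delta|+Ma$ for some function $0\le a\lesssim|e|+\zeta$. The coefficients of $T'$ sum to at most one. Iterating $m$ times therefore gives
$$|\Delta|\le H\rho^m+\sum_{j<m}(MT')^jMa .$$

At both kinds of auction, $G(h)y'\lesssim qG(s^1)$. So Jensen's inequality and (7) give $\|T'u\|_2\lesssim\|u\|_2$. Consequently, for some $C_2$ polynomial in $\Xi$ and all $m\ge1$,
$$\big\|(|\Delta|-H\rho^m)_+\big\|_2^2\le C_2^m\,\mathcal E. \tag{9}$$

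**Step 3: absorption.** Take $m=\lceil H\log(4C_1H)\rceil$, so that $\chi:=H\rho^m\le1/(4C_1)$. Distinguishing the cases $|\Delta|\le2\chi$ and $|\Delta|>2\chi$ gives
$$|\Delta|^3\le2\chi\Delta^2+4H(|\Delta|-\chi)_+^2 .$$
Insert this into (8) and use (9). All norms are finite, so
$$\|\Delta\|_2^2\le2C_1(1+4HC_2^m)\,\mathcal E .$$
Since $m=O(H\log\Xi)$, the constant has the stated size. ∎

## C Proofs for the estimators

In this appendix, hidden factors are polynomial in $H$, $L$ and $1/\eta$. After any history, the episode ends with probability $1/H$. Thus, for nonnegative $u$ and $a$ and any policy,
$$\mathbb E\sum_{i=0}^\tau u(h_i)=H\,\mathbb E\,u(h_\tau),\qquad \langle a\rangle=H\,\mathbb E\big[a(s_\tau)\mathbb 1\{\tau\ge1\}\big]. \tag{10}$$

### C.1 Proof of Proposition 4.2

Let $\Phi$ be a function from histories to a Euclidean space. Since $1-q\ge\eta$,
$$q\|\Phi(s^1)-\Phi(s^0)\|^2\le\tfrac2\eta\big(q\|\Phi(s^1)\|^2+(1-q)\|\Phi(s^0)\|^2\big).$$
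Summing over auctions and using (10) gives
$$\big\langle q\|\Phi(s^1)-\Phi(s^0)\|^2\big\rangle\le\tfrac{2H}\eta\,\mathbb E\|\Phi(h_\tau)\|^2. \tag{11}$$
Take $\Phi=F-\hat F_n$. The projection in (3) can only reduce the error, so the first claim follows.

The second claim is a standard aggregation argument [23]. Discard the episodes with $\tau>\bar\tau=\lceil4H\log N\rceil$. This event has probability at most $N^{-4}$, so these episodes contribute at most $N\,\mathbb E[\tau^2\mathbb 1\{\tau>\bar\tau\}]\lesssim1$ to the error.

Start with equal weights. After each retained episode, multiply the weight of each candidate $F'$ by $\exp(-(F'(h_\tau)-Y)^2/(4\bar\tau^2))$. Let $\hat F_n$ be the weighted mean of the candidates.

Let $S_n$ be the total weight divided by the weight of $F$, so that $S_0=K$ and $S_n\ge1$. In a retained episode, let $u=(F'-F)(h_\tau)$. Then $|u|\le\bar\tau$, and the noise has variance proxy at most $\bar\tau^2$. The relative weight of $F'$ is therefore multiplied by a factor whose mean over the noise is at most
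$$\exp(-u^2/(8\bar\tau^2))\le1-u^2/(16\bar\tau^2).$$
By Jensen's inequality, $\log S_n$ decreases in conditional expectation by at least $(\hat F_n-F)^2(h_\tau)/(16\bar\tau^2)$. So the retained episodes contribute at most $16\bar\tau^2\log K$. ∎

### C.2 Proof of Proposition 4.3

The price of the last auction is independent of $\tau$, of the bid in that auction and of the past. The observations collected by either estimator are therefore i.i.d. The failure events below have probability $O(1/N)$, and contribute $\lesssim1$ to each sum.

**Second price.** Apply Hoeffding's inequality, with a union bound over the $N+1$ grid points and the $N$ sample sizes. With probability at least $1-4/N^2$, for all episodes and all $u$,
$$0\le\hat q(u)-q(u)\le2\sqrt{2\log N/m(u)}+L/N .$$
On this event $\hat f\ge f$. Since $\hat\beta=\beta$, we have $\hat r=0$. By Cauchy–Schwarz,
$$\xi^2\le H\int_0^H\mathbb 1\{u\le\hat Z\}\,(\hat q-q)^2(u\wedge1)\,du .$$
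If $u\le\hat Z$ at the last auction of an episode, then the bid is at least $u\wedge1$, so $m(u\wedge1)$ increases by one. For each $u$, the sum of the integrand over last auctions is therefore at most
$$1+\sum_{m\le N}\big(2\sqrt{2\log N/m}+L/N\big)^2\lesssim\log^2N .$$
Integrate over $u$ and use (10).

**First price.** Put $\lambda=\log N/m$ and $E=q_m-q$. With probability $1-O(1/N)$, for all $1\le m\le N$ and all $b,b'\in[0,1]$,
$$|E(b)|\le\sqrt{2\lambda},\qquad |E(b)-E(b')|\lesssim\sqrt{\lambda|q(b)-q(b')|}+\lambda .$$
The first bound is the Dvoretzky–Kiefer–Wolfowitz inequality. The second is Bernstein's inequality with a union bound over intervals whose endpoints are multiples of $1/N$. It extends to all intervals by inner and outer approximation, at a cost of $O(L/N)\lesssim\lambda$.

The first bound gives $\hat f\ge f$, and $\hat f-f\lesssim\sqrt\lambda$ on $[-H,H]$.

For $z\le0$ we have $\hat\beta(z)=0$, which is optimal. For $z\in(0,H]$, let $b=\hat\beta(z)$, $b^*=\beta(z)$ and $r=r(z,b)$. Since $b$ is empirically optimal,
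$$r\le(z-b)\big(E(b)-E(b^*)\big)+(b^*-b)E(b^*).$$
Lemma 3.1(b) gives $|q(b)-q(b^*)|\lesssim\sqrt r$. The identity
$$(b-b^*)q(b^*)=r-(z-b)\big(q(b^*)-q(b)\big)$$
then gives $|b-b^*|\,q(b^*)\lesssim\sqrt r$. Apply the second deviation bound to the pairs $(b,b^*)$ and $(b^*,0)$, and use $|b-b^*|\le1$. The result is
$$r\lesssim r^{1/4}\sqrt\lambda+\lambda .$$
Hence $r\lesssim\lambda^{2/3}$. It follows that $\sup\xi^2\lesssim\lambda$ and $\bar\zeta^2\lesssim\lambda^{2/3}$. All three bounds are trivial when $\lambda>1$.

Each value of $m$ is in force for at most $1/\rho\le2$ episodes in expectation. Summing over $m\le N$ proves both claims. ∎

## D Analysis of the algorithms

### D.1 Proof of Proposition 5.1 for finite $\ell$

**Step 1: the weights.** Let $G=A\sqrt g$ and $W=Ag$. Both are nondecreasing during an episode, and $1\le G\le W$.

Each of the first $\ell-1$ wins is obtained with a bid of at least $\sqrt{\varepsilon A}$. It therefore replaces $\varepsilon A$ by at most $\sqrt{\varepsilon A}$. Thus $\varepsilon A\le\varepsilon^{2^{1-\ell}}$ at all times, that is, $\sqrt{A/\varepsilon}\le\Gamma$. Later wins also have bids of at least $\sqrt{\varepsilon A}$, so $g\le(\varepsilon A)^{-1/2}$. It follows that
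$$W\le\Gamma,\qquad G=\sigma\sqrt{A/\varepsilon}\le\Gamma b\le\Gamma q/\alpha,\qquad \sigma^2=\varepsilon W\le\varepsilon^{2^{-\ell}}\le\kappa^2. \tag{12}$$

Moreover, $W(h_i)$ is one of the terms of
$$\sum_{J\subseteq\{1,\dots,i\},\ |J|\le\ell}\ \prod_{j\in J}\frac{w_j}{b_j}.$$
Since $q(b)\le Lb$, successive conditioning shows that each product has mean at most $L^{|J|}$, given $\tau\ge i$. Hence
$$\langle W\rangle\le\sum_{i\ge0}\rho^i(1+Li)^\ell\lesssim1. \tag{13}$$

Put $\mathcal F=\Gamma\langle qe^2\rangle+\langle W\zeta^2\rangle$. By (12) and (13), it suffices to prove that $V(\emptyset)-V_\pi\lesssim\varepsilon+\mathcal F$. Note also that (12) gives $\langle G(e^2+\zeta^2)\rangle\lesssim\mathcal F$.

**Step 2: stability.** Call an auction *early* if fewer than $\ell-1$ wins precede it, and *late* otherwise.

An early auction is covered, because $G(h)=bG(s^1)\le qG(s^1)/\alpha$.

At a late auction, $0\le Z\le k$ by Lemma 3.2. The floor gives $k\le2b/\kappa+|e|$. Therefore
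$$D\le f(Z)+p(b^\circ)\le Lk^2/2+Lb^2\lesssim q^2+e^2,$$
so the auction is self-bounded. Theorem 4.1 now yields
$$\|\Delta\|_{2,G}^2+\langle GD^{3/2}\rangle+\langle D\,\mathbb 1\{\text{early}\}\rangle\lesssim\mathcal F. \tag{14}$$

**Step 3: late auctions.** At a late auction, (6) and self-boundedness give
$$D\lesssim e^2+\zeta^2+\Delta(s^0)^2+\big(q\wedge|\Delta(s^1)|\big)^2 .$$
The first three terms contribute $\lesssim\mathcal F$, by (7) and (14). For the last term, use the decomposition (5) and the inequality $q\,g(s^1)\ge q/b\ge\alpha$:
$$\big(q\wedge|\Delta(s^1)|\big)^2\le2\Lambda(s^1)^2+2q^{1/2}R(s^1)^{3/2}\lesssim qW(s^1)\Lambda(s^1)^2+qG(s^1)R(s^1)^{3/2}.$$
By (7), its total contribution is $\lesssim\|\Lambda\|_{2,W}^2+\|R\|_{3/2,G}^{3/2}$. Apply Lemma B.1 with weight $W$ and $p=2$, and then with weight $G$ and $p=3/2$:
$$\|\Lambda\|_{2,W}^2\lesssim\langle W(q^2e^2+\xi^2)\rangle\le\mathcal F,\qquad \|R\|_{3/2,G}^{3/2}\lesssim\langle GD^{3/2}\rangle\lesssim\mathcal F .$$
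Together with (14), this shows that $\langle D\rangle\lesssim\mathcal F$.

**Step 4: the cost of the floor.** By Lemmas 3.1(c) and 3.2, $\beta(Z)\ge\kappa k$. If $\varphi>\beta(Z)$ and $\varphi\ne\sigma$, then $\hat k>2k$, and so $\varphi\le\kappa|e|$. Lemma 3.1(c) therefore gives
$$r(Z,b)-D\lesssim\sigma^2+e^2 .$$
Finally, $\langle\sigma^2\rangle=\varepsilon\langle W\rangle\lesssim\varepsilon$ and $\langle e^2\rangle\lesssim\mathcal F$. The identity of Lemma 3.2 concludes the proof. ∎

### D.2 Proof of Proposition 5.1 for $\ell=\infty$

First consider a constant floor $\varphi_0\in(0,\kappa]$. Then $q\ge\alpha\varphi_0$, so every auction is covered for $G=1$ and $C_0=1/(\alpha\varphi_0)$. Theorem 4.1 gives
$$\langle D\rangle\lesssim\langle qe^2+\zeta^2\rangle, \tag{15}$$
with a factor that depends on $\varphi_0$. The problem restarted at any history is an instance of the same model. So (15) also holds conditionally, from any history at which the floor $\kappa$ is switched on.

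The expected number of auctions with $i>\nu$ is at most $H\,\mathbb P(\nu\le\tau)\le\varepsilon H^2$. These auctions contribute $\lesssim\varepsilon$ to the regret.

At the other auctions, $r(Z,b)=D$. Given $\nu\ge i$, the event $\{\nu=i\}$ has probability $\varepsilon$ and is independent of the episode up to auction $i$. Hence
$$\begin{aligned}\mathbb E\sum_{i\le\tau\wedge\nu}D(s_i)&\le\sum_{i\ge0}\mathbb E\big[\mathbb 1\{\tau\ge i,\ \nu\ge i\}(MD)(h_i)\big]\\&=\frac1\varepsilon\sum_{i\ge0}\mathbb E\big[\mathbb 1\{\tau\ge i,\ \nu=i\}(MD)(h_i)\big].\end{aligned}$$
Now $(MD)(h_i)$ is the first term of $\langle D\rangle$ in the problem restarted at $h_i$. By (15), the last expression is
$$\lesssim\frac1\varepsilon\,\mathbb E\sum_{\nu<i\le\tau}(qe^2+\zeta^2)(s_i)\le\Gamma\langle qe^2\rangle+\min\{\Gamma\langle\zeta^2\rangle,\ H^2\bar\zeta^2\},$$
because $\Gamma=1/\varepsilon$. ∎

### D.3 Proofs of Theorems 5.2 and 5.3

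Apply Proposition 5.1 to each episode, conditionally on the past. Summing, and using Propositions 4.2 and 4.3, we get
$$\operatorname{Regret}(N)\lesssim N\varepsilon+\varepsilon^{-a}\mathsf E+N^{1/3}\log^{2/3}N,\qquad a=1-2^{-\ell}.$$
The last term occurs only in the first-price format. Note that $\theta_\ell=a/(1+a)\ge1/3$.

If $\varepsilon=(\mathsf E/N)^{1-\theta_\ell}$, the first two terms both equal $N^{\theta_\ell}\mathsf E^{1-\theta_\ell}$. In this case $\log^2N\le\mathsf E\le N$, so the third term is no larger. Otherwise $N^{\theta_\ell}\mathsf E^{1-\theta_\ell}\ge\varepsilon_\ell N$, and the trivial bound $2HN$ suffices. This proves Theorem 5.2.

In Theorem 5.3 we have $\beta(Z)\ge\kappa k\ge\kappa k_0$. So $r(Z,b)\le D$ by Lemma 3.1(c). Sum (15) over the episodes and apply Propositions 4.2 and 4.3. ∎

### D.4 Proof of the upper bound in Theorem 5.4

Here hidden factors are polynomial in $H$, $L$ and $1/\eta$. We use Theorem 2 and Lemma 11 of [22] in the following form. Suppose that $\|\vartheta\|\le1$, that the regressors $\Psi_n$ have norm at most $\bar\tau$, that the noise has variance proxy at most $\bar\tau^2$, and that the penalty is $\bar\tau^2$. Then:

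- with probability at least $1-1/N$, $\|\hat\vartheta_n-\vartheta\|_{\Sigma_n}\le B$ for all $n\le N$;
- $\sum_n\|\Psi_n\|^2_{\Sigma_n^{-1}}\le2d\log(1+N)$.

Call episode $n$ *good* if its confidence bound holds and $\hat f_n\ge f$. The other episodes contribute $\lesssim1$ to the regret.

In a good episode, $0\le\hat k_n-k\le2B\|\psi\|_{\Sigma_n^{-1}}$. Apply (11) to $\Phi=\Sigma_n^{-1/2}\Psi$, and treat episodes with $\tau>\bar\tau$ as in Appendix C.1. This gives
$$\mathbb E\sum_{n\text{ good}}\langle qe_n^2\rangle\lesssim B^2d\log N\lesssim d^2\log^4N. \tag{16}$$

Fix a good episode and take $G=1$. The Bellman operator is monotone, so $\hat V\ge V$, that is, $\Delta\le0$. Since $R\ge0$ in (5), it follows that $|\Delta|\le|\Lambda|$. Lemma B.1 then gives
$$\|\Delta\|_{2,1}^2\lesssim\langle qe^2+\xi^2\rangle .$$

Let $D'=(D-2\hat r)_+$. By (6), $D'\le L\delta^2$. There are two cases.

- If $\delta>0$, then $\delta\le|\Delta(s^0)|$, because $e\le0$ and $\Delta(s^1)\le0$. So $D'^{3/2}\lesssim\Delta(s^0)^2$.
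- If $\delta\le0$, then $D\le\hat r+q|\delta|$, because $r(\cdot,b)$ has derivative at least $-q$. So $D'^{3/2}\le\sqrt L\,q\delta^2$.

By (7), we conclude that $\langle D'^{3/2}\rangle\lesssim\langle qe^2+\xi^2\rangle$. The expected total number of auctions is at most $HN$. Hölder's inequality therefore gives
$$\operatorname{Regret}(N)\lesssim1+\mathbb E\sum_n\langle\hat r_n\rangle+N^{1/3}\Big(\mathbb E\sum_{n\text{ good}}\langle qe_n^2+\xi_n^2\rangle\Big)^{2/3}.$$
The claim follows from (16) and Proposition 4.3. ∎

## E Analysis of the lower bounds

### E.1 Proof of Theorem 5.5

Let $a=1-2^{-\ell}$.

**Step 1: ordinary and special users.** We construct value functions $k^{\rm o}$ (ordinary) and $k^{\rm s}$ (special), an event $\mathcal A$ of the episode, and constants $C\ge1$ and $v>0$. They have the following properties for every policy.

1. Outside $\mathcal A$, the two total values coincide.
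2. If the policy has one-episode regret $c_\pi$ under $k^{\rm o}$, then $\mathbb P(\mathcal A)\le Cc_\pi^a$.
3. Its one-episode regret under $k^{\rm s}$ is at least $v-H\,\mathbb P(\mathcal A)$.

*Finite $\ell$.* Let $k^{\rm o}=0$. Let $k^{\rm s}(s)=1$ if at least $\ell-1$ wins precede $s$, and $0$ otherwise. Both have wear-in $\ell$, and both are static if $\ell=1$. Let $\mathcal A$ be the event of at least $\ell$ wins. Property 1 is clear.

Under $k^{\rm o}$ the regret equals the expected payment, so $\langle q^2\rangle\le2Lc_\pi$. Let $P_j$ be the probability of at least $j$ wins. By Cauchy–Schwarz,
$$P_{j+1}=\big\langle q\,\mathbb 1\{\text{exactly $j$ earlier wins}\}\big\rangle\le(HP_j)^{1/2}(2Lc_\pi)^{1/2}.$$
Since $P_0=1$, induction gives $P_\ell\le(2LHc_\pi)^{1-2^{-\ell}}$. This is property 2.

Set $u_\ell=1$ and $u_j=\rho f(u_{j+1})$ for $j<\ell$. Consider the policy that bids $\beta(u_j)$ at auction $j\le\ell$, and stops bidding after a loss or after auction $\ell$. Under $k^{\rm s}$ it earns $v:=u_0>0$. Any policy earns at most $H\,\mathbb P(\mathcal A)$. This is property 3.

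*The case $\ell=\infty$.* Let $k^{\rm o}=1$ at the second auction if the first was lost, and $0$ everywhere else. Let $k^{\rm s}=k^{\rm o}+\mathbb 1\{\text{first auction}\}$. Let $\mathcal A$ be the event that the first auction is won. The two total values differ by $\mathbb 1_{\mathcal A}$, which gives property 1.

Under $k^{\rm o}$, the first auction has $Z=-\rho f(1)$. So $c_\pi\ge\rho f(1)\,\mathbb P(\mathcal A)$ by Lemma 3.2, which gives property 2. The two optimal payoffs differ by $v:=\rho f(1-\rho f(1))>0$, which gives property 3.

**Step 2: the class.** Set
$$n=N/d,\qquad \varepsilon=n^{-1/(1+a)},\qquad J=\lceil2C/\varepsilon\rceil .$$
Each user has a uniformly random type $(j,m)\in\{1,\dots,d\}\times\{1,\dots,J\}$, which is recorded in the marks. We reveal the type at the start of the episode, which can only help the learner.

For $\omega\in\{0,\dots,J\}^d$, let type $(j,m)$ be special if $\omega_j=m$, and ordinary otherwise. For $n$ large enough, this class has $(J+1)^d\le N^d$ members. Draw the coordinates $\omega_j$ independently: each is $0$ with probability $1/2$, and otherwise uniform on $\{1,\dots,J\}$.

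**Step 3: one group.** Fix $j$ and all other coordinates of $\omega$. Let $R_m$ be the expected regret on users of group $j$ when $\omega_j=m$. Let $T_m$ be the first episode in which the type is $(j,m)$ and $\mathcal A$ occurs.

By property 1, the runs with $\omega_j=0$ and $\omega_j=m$ can be coupled to agree until the feedback of episode $T_m$. So $T_m$ has the same law in both.

Suppose that $R_0\le n\varepsilon$. Group $j$ has $n$ users in expectation. Property 2 and Hölder's inequality give
$$\sum_{m=1}^J\mathbb P(T_m\le N)\le Cn^{1-a}R_0^a\le Cn\varepsilon^a=C/\varepsilon\le J/2 .$$
Now let $\omega_j=m$, and apply property 3 to the episodes $t\le T_m$ of type $(j,m)$. The event $\mathcal A$ occurs in at most one of them. The type of episode $t$ is independent of $\{T_m\ge t\}$. Hence
$$R_m\ge\frac v{dJ}\sum_{t\le N}\mathbb P(T_m\ge t)-H\ge\frac{vn}{J}\,\mathbb P(T_m>N)-H .$$
The average of $R_m$ over $m\ge1$ is therefore at least $vn/(2J)-H\ge vn\varepsilon/(6C)-H$.

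So for $n$ large enough, either $R_0$ or this average is at least a constant times $n\varepsilon=n^{\theta_\ell}$. Summing over the $d$ groups, the Bayes regret is at least $c\,d\,n^{\theta_\ell}=c\,N^{\theta_\ell}d^{1-\theta_\ell}$. ∎

### E.2 Proof of the lower bound in Theorem 5.4

Take $\psi\equiv1$, and add standard Gaussian noise for each win. We compare $k\equiv0$ with $k\equiv\varepsilon=N^{-1/3}$. Suppose that an algorithm has regret at most $cN^{1/3}$ under $k\equiv0$. As in Appendix E.1, its expected total number of wins is then at most $n_w=\sqrt{2LHc}\,N^{2/3}$.

Let $V^\varepsilon_\pi$ be the payoff of $\pi$ under $k\equiv\varepsilon$. The optimal payoff is $V^\varepsilon=(H-1)f(\varepsilon)\gtrsim\varepsilon^2$. Define
$$X=\frac1{NV^\varepsilon}\sum_{n\le N}(V^\varepsilon_{\pi_n})_+\in[0,1].$$
Since $V^\varepsilon_\pi\le\varepsilon\langle q\rangle$, the mean of $X$ under $k\equiv0$ is $\lesssim n_w/(N\varepsilon)\lesssim\sqrt c$.

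The Kullback–Leibler divergence of the run under $k\equiv0$ from the run under $k\equiv\varepsilon$ is at most $\varepsilon^2n_w/2\lesssim\sqrt c$. For small $c$, Pinsker's inequality then shows that the mean of $X$ under $k\equiv\varepsilon$ is at most $1/2$. The regret there is at least $NV^\varepsilon/2\gtrsim N^{1/3}$. ∎

### E.3 Proof of Proposition 5.6

Let $q(b)=Lb\wedge(1-\eta)$ on $[0,1]$. This function is concave and satisfies (1). For $\omega\in\{0,1\}^m$, let $k_\omega=1$ at auction $m+1$ if the first $m$ outcomes equal $\omega$, and $0$ everywhere else. The feedback is noiseless.

Consider the policy that bids $1/L$ at auction $m+1$ and wherever $\omega$ prescribes a win, and bids $0$ elsewhere. It earns at least
$$\rho^{m+1}(1-\eta)^{m+1}-(m+1)/L\ge\rho^{m+1}/4 .$$

Draw $\omega$ uniformly. Say that an episode *matches* if $\tau>m$ and its first $m$ outcomes equal $\omega$. Until the feedback of the first match, the learner behaves as it would under $k\equiv0$. In that run, each episode matches with probability $2^{-m}\rho^{m+1}$. After a first match, an episode yields expected value at most $\rho^{m+1}$.

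The expected value collected in any given episode is therefore at most
$$\rho^{m+1}\big(N2^{-m}+2^{-m}\big)\le\rho^{m+1}/8 .$$
Each of the $N$ episodes thus has Bayes regret at least $\rho^{m+1}/8$. ∎
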